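\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Nl}{N_{\mathrm{last}}}
\newcommand{\Na}{N_{\mathrm{av}}}

\begin{document}

\title{The price of the last primal iterate: a tight squared-logarithmic\\
bound for deterministic dual first order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many (augmented) Lagrangian minimizations are needed to solve a convex quadratic program when the answer must be one of the inner solutions and not an average of them. The program has a box and linear equality constraints. The methods are deterministic and see only dual values and gradients, and the dimension is not restricted. Let $L$ bound the Lipschitz constant of the dual gradient, $R$ the norm of an optimal multiplier, and $M$ the norm of the constraint matrix times the diameter of the box. For accuracy $\epsilon$, put $K=\sqrt{LR^2/\epsilon}$, $S=(MR/\epsilon)^2$ and $T=\min\{K,S\}$, and assume that $K\ge1$ and that $S$ exceeds an absolute constant. With averaging, $\mathcal O(T)$ exact inner solves are known to suffice. We prove that without averaging the optimal number is $\Theta(T\log^2(2K/T))$. Thus, as the Hessian approaches singularity, the last iterate of every such method for the ordinary dual is worse than the average by an unbounded factor in the worst case. The lower bound comes from a resisting oracle that protects many length scales with a single potential.

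\medskip
\noindent\textbf{Keywords:} convex quadratic programming $\cdot$ (augmented) dual methods $\cdot$ last primal iterate $\cdot$ lower complexity bounds.
\end{abstract}

\section{Introduction}

Lagrangian relaxation replaces a quadratic program (QP) by a sequence of QPs over a box. At the end one has to choose a primal answer: a single inner solution, usually the last one, or an average of inner solutions. Necoara and Patrascu \cite{NP} analyzed both choices for their solver DuQuad. In the notation of the abstract, their fast method needs $\mathcal O(K)$ outer iterations with averaging, while their estimate for the last iterate leads to $\mathcal O(K^2)$. In their experiments the last iterate was nevertheless usually the better one. This raises the question of how much of the gap would remain if the multipliers were updated in the best possible way. Three lines of work are relevant.

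\emph{Averaging schemes} do not need a smooth dual. Since the box is bounded, the dual subgradient method with averaging needs $\mathcal O(S)$ inner solves \cite{NO}. The smallest eigenvalue of the Hessian, which enters $K$, does not enter $S$.

\emph{Methods that make the gradient small} apply because the constraint residual of an inner solution is the dual gradient. The best gradient of the fast gradient method decreases as $k^{-3/2}$, and this is sharp \cite{Du}. A fast method followed by OGM-G \cite{KF} needs only $\mathcal O(K)$ steps, and so does accumulative regularization \cite{LOZ}. This order is optimal if $M$ is not restricted \cite{Nem}. Recent papers study the constant \cite{KRD,GJP} and guarantees valid at every iteration \cite{VG}. Hence, in terms of $K$ alone and for a prescribed accuracy, the gap in \cite{NP} can be closed. These results make no use of the size of the box.

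\emph{Recursive regularization} \cite{AZ,Fos} makes gradients small with a polylogarithmic factor multiplying the variance term of a stochastic oracle. Foster et al.\ \cite{Fos} prove an upper bound with the third power of the logarithm and a lower bound with the first power. The latter is based on noisy binary search and says nothing about exact gradients. Kornowski and Shamir \cite{KS} give upper and lower bounds for approximate stationarity of convex Lipschitz functions. These are the closest works to ours. We know of no earlier lower bound for this task with a squared logarithm.

\medskip
\noindent\textit{Contributions}. We consider QPs with a box and equality constraints, in unrestricted dimension, and deterministic methods that use exact dual values and gradients. For $K\ge1$ and $S$ above an absolute constant, we prove that the optimal number of inner solves without averaging is
\[
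\Theta\bigl(T\log^2(2K/T)\bigr),\qquad T=\min\{K,S\}.
\]
The result holds both for the ordinary Lagrangian with a positive definite Hessian and for the augmented Lagrangian with a fixed penalty. It shows that the last iterate estimate of \cite{NP} can be improved to this order and no further, and that it cannot reach the order $T$ of the average when $K/S$ is large. The main contribution is the lower bound. It allows arbitrary memory and adaptive steps, and it allows the method to return the best of its inner solutions. The upper bound is a variant of recursive regularization. As a by-product we obtain the optimal deterministic complexity of Goldstein stationarity for convex Lipschitz functions when the radius is small.

\medskip
\noindent\textit{Contents}. Section \ref{s:pf} defines the problems and the methods. Section \ref{s:or} constructs the resisting oracle, and Section \ref{s:qp} realizes it by a QP. Section \ref{s:up} gives the matching algorithm. Section \ref{s:tot} combines the two bounds.

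\medskip
\noindent\textit{Notation}. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $[x]_X$ for the projection of $x$ on $X$, and $D_U$ for the diameter of $U$. The gradient of an affine function $a$ is $\nabla a$. The logarithm $\log$ is binary and $\ln$ is natural. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute.

\section{Problem formulation}\label{s:pf}

We consider the feasible problem
\begin{equation}\label{qp}
F^*=\min_{u\in U}\Bigl\{F(u)=\tfrac12u^TQu+q^Tu:\ Gu+g=0\Bigr\},
\end{equation}
where $Q\succeq0$, $G\in\R^{p\times n}$ and $U$ is a compact box. For $\rho\ge0$ let
\[
d_\rho(\lambda)=\min_{u\in U}\ F(u)+\langle\lambda,Gu+g\rangle+\tfrac\rho2\norm{Gu+g}^2,
\]
and let $u(\lambda)$ be a minimizer. As in \cite{NP}, there are two cases.

\smallskip
\noindent\textbf{Case 1}: $Q\succ0$ and $\rho=0$.

\noindent\textbf{Case 2}: $\lambda_{\min}(Q)=0$ and $\rho>0$.

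\smallskip
\noindent In both cases $d_\rho$ is concave and differentiable, and its maximizers are the Lagrange multipliers of \eqref{qp}. Its gradient and a Lipschitz constant of the gradient are \cite{NP}
\[
\nabla d_\rho(\lambda)=Gu(\lambda)+g,\qquad
L_{\mathrm d}=\frac{\norm G^2}{\lambda_{\min}(Q)+\rho\norm G^2}.
\]
Let $R_{\mathrm d}$ be the least norm of a Lagrange multiplier. We fix one of the two cases and denote by $\mathcal P(L,M,R)$ the class of its problems, of all dimensions, with
\[
L_{\mathrm d}\le L,\qquad \norm GD_U\le M,\qquad R_{\mathrm d}\le R.
\]
All our statements hold for each case separately. Feasibility gives $\norm{\nabla d_\rho}\le M$. Duality gives, for all $u\in U$ and $\lambda\in\R^p$,
\begin{equation}\label{dual}
F(u)-F^*\ge-R\norm{Gu+g},\qquad
F(u(\lambda))-F^*\le-\langle\lambda,\nabla d_\rho(\lambda)\rangle .
\end{equation}
We call $u\in U$ an \emph{$\epsilon$-primal solution} if
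\[
|F(u)-F^*|\le\epsilon\qquad\text{and}\qquad\norm{Gu+g}\le\epsilon/R.
\]
This is the scaling obtained for the average in \cite{NP}. Throughout the paper,
\[
K=\sqrt{LR^2/\epsilon},\qquad S=(MR/\epsilon)^2,\qquad T=\min\{K,S\}.
\]

\subsection{Dual first order methods}

A \emph{dual method} knows $p,\rho,L,M,R,\epsilon$. It chooses multipliers $\mu^1,\mu^2,\dots\in\R^p$ and receives $d_\rho(\mu^k)$ and $\nabla d_\rho(\mu^k)$. Each multiplier is an arbitrary deterministic function of the previous answers, and no bound on its norm is imposed. One query costs one inner solve.

Let $\Nl$ be the least $N$ such that some dual method, on every problem of $\mathcal P(L,M,R)$, makes at most $N$ queries and selects an index $k$ for which $u(\mu^k)$ is an $\epsilon$-primal solution. Define $\Na$ in the same way, with the method selecting a convex combination of the points $u(\mu^k)$. Clearly $\Na\le\Nl$. We recall the standard bound for averaging (cf.\ \cite{NO}).

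\begin{lemma}\label{l:av}
We have $\Na\le\lceil7S\rceil$.
\end{lemma}

\begin{proof}
Take $\mu^1=0$ and $\mu^{k+1}=\mu^k+\alpha r^k$, where $r^k=\nabla d_\rho(\mu^k)$ and $\alpha=R/(M\sqrt N)$. Telescoping $\norm{\mu^k-\lambda}^2$ gives $\sum_{k\le N}\langle r^k,\lambda-\mu^k\rangle\le\norm\lambda^2/(2\alpha)+\alpha NM^2/2$. Let $\hat u$ be the mean of the $u(\mu^k)$. Using the second inequality in \eqref{dual} and maximizing over $\norm\lambda\le2R$, we get
\[
F(\hat u)-F^*+2R\norm{G\hat u+g}\le\frac{5MR}{2\sqrt N}.
\]
The right side is at most $\epsilon$ for $N\ge7S$. The first inequality in \eqref{dual} completes the proof.
\end{proof}

\section{A resisting oracle with many scales}\label{s:or}

Following the resisting oracle approach of Nemirovsky and Yudin \cite{NY}, we build a maximum of affine functions, called cuts, while the method is running. Each new cut contains a new orthogonal direction. We need more than a large objective gap: no convex combination of the cuts that are nearly active at a query may have a small gradient.

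The construction uses the scales $2^{-j}$, $j=0,\dots,\ell$. Roughly, a combination that is active up to $2^{-j}$ is required to have squared gradient norm at least $j-\tau$. A new direction has squared norm $\kappa$, and we show that adding it increases $\tau$ by only $\mathcal O(1/\kappa)$, for all scales together. The oracle therefore lasts for about $\ell\kappa$ queries. The squared ratio of the Lipschitz constant to the protected gradient norm is about $\kappa/\ell$. This ratio plays the role of $S$, so that $\ell\kappa$ is about $S\ell^2$.

Fix an integer $\ell\ge1$ and a number $\kappa\ge16000\,\ell$, and put $\gamma=4000/\kappa$. Let $\A$ be the convex hull of finitely many affine functions on $\R^p$. A point $P=(x,t)$ \emph{lies above} $\A$ if $t\ge a(x)$ for all $a\in\A$. For such a point and any affine function $a$, define
\[
\Phi_j^P(a)=2^j(t-a(x))+\norm{\nabla a}^2,\qquad
\Gamma_j(P)=\min_{a\in\A}\Phi^P_j(a)\ge0,\qquad
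\Psi_\A(P)=\sum_{j=0}^\ell e^{\,j-\Gamma_j(P)}.
\]
The next lemma is the core of the paper. Its constants do not depend on the number of scales.

\begin{lemma}\label{l:step}
Let $P_*=(x_*,t_*)$ lie above $\A$, with $\Psi_\A(P_*)=e^\tau$ and $\tau\ge0$. Then there exist $\bar a\in\A$ and $H\in[0,5]$ such that $c=\bar a+H$ satisfies $c(x_*)=t_*$ and $\norm{\nabla c}^2\le3\ell$, and the following holds for every $P=(x,t)$ above $\A$ with $\Psi_\A(P)\le e^\tau$.
\begin{enumerate}
\item[(a)] $t-c(x)\ge2^{-\ell}\bigl(\tau-\ln\Psi_\A(P)\bigr)\ge0$.
\item[(b)] Let $\nu$ be orthogonal to $x$ and to the gradients of all members of $\A$, with $\norm\nu^2=\kappa$. Let $\A^+$ be the convex hull of $\A$ and $c+\langle\nu,\cdot\rangle$. Then $\Psi_{\A^+}(P)\le e^{\tau+\gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the function $c$.} For $i=0,\dots,\ell$ let $a^i$ minimize $\Phi^{P_*}_i$ on $\A$, and set
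\[
\pi_i=e^{\,i-\tau-\Gamma_i(P_*)},\qquad Z=\sum_i2^i\pi_i,\qquad
\omega_i=\frac{2^i\pi_i}Z,\qquad \zeta_i=2^i(t_*-a^i(x_*))\ge0.
\]
Both $\pi$ and $\omega$ are probability vectors, and $1\le Z\le2^\ell$. Define
\[
c^i=a^i+2^{-i}\zeta_i,\qquad c=\sum_i\omega_ic^i .
\]
Then $c(x_*)=t_*$. For $i\ge1$ we have $\Gamma_{i-1}(P_*)\le\Phi^{P_*}_{i-1}(a^i)=\Gamma_i(P_*)-\zeta_i/2$. Therefore
\[
\zeta_i\le2\Bigl(1+\ln\frac{\pi_{i-1}}{\pi_i}\Bigr)\le\frac{2\pi_{i-1}}{\pi_i},
\]
that is, $\omega_i\zeta_i\le4\omega_{i-1}$. Also $\omega_0\zeta_0\le\pi_0\Gamma_0(P_*)\le1$. Hence
\begin{equation}\label{zeta}
\sum_i\omega_i\zeta_i\le5,
\end{equation}
and $c=\bar a+H$ with $\bar a=\sum_i\omega_ia^i$ and $0\le H\le5$. Since $\pi_i\ge2^{-\ell}\omega_i$,
\[
\norm{\nabla c}^2\le\sum_i\omega_i\Gamma_i(P_*)\le\ell+\sum_i\omega_i\ln\frac1{\pi_i}
\le\ell+\ell\ln2+\ln(\ell+1)\le3\ell .
\]

\emph{Step 2: proof of (a).} Put $\chi_j=e^{\,j-\tau-\Gamma_j(P)}$, so that $\sum_j\chi_j\le1$. Let $m_j$ minimize $\Phi_j^P$ on $\A$. For any affine function $a$ define
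\[
V_j(a)=\Gamma_j(P)+\norm{\nabla a-\nabla m_j}^2-\Phi^P_j(a).
\]
This is minus the derivative of $\Phi_j^P$ at $m_j$ in the direction $a-m_j$. So $V_j$ is affine in $a$, and
\begin{equation}\label{opt}
V_j(a)\le0\qquad\text{for all }a\in\A .
\end{equation}
In particular $X_i:=\Phi^P_i(a^i)-\Gamma_i(P)\ge\norm{\nabla a^i-\nabla m_i}^2$. From $\Gamma_i(P_*)=\zeta_i+\norm{\nabla a^i}^2$ we get
\begin{equation}\label{slack}
2^i(t-c^i(x))=\Phi^P_i(a^i)-\Gamma_i(P_*)=X_i+\ln\frac{\pi_i}{\chi_i}.
\end{equation}
Multiplying by $\pi_i$, summing, and using Jensen's inequality gives
\[
Z\,(t-c(x))\ge\sum_i\pi_i\ln\frac{\pi_i}{\chi_i}\ge-\ln\sum_i\chi_i=\tau-\ln\Psi_\A(P).
\]
This proves (a).

\emph{Step 3: the effect of $c$ on one scale.} Fix $j$ and put
\[
v_j=V_j(c)=\sum_i\omega_iV_j(c^i),\qquad W_j=2^j/Z .
\]
Note that $\omega_i2^{j-i}=W_j\pi_i$. For $i\ge j$, \eqref{opt} gives $V_j(c^i)=V_j(a^i)+2^{j-i}\zeta_i\le\zeta_i$.

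Let now $i<j$. By \eqref{opt} and $t\ge m_j(x)$,
\[
\norm{\nabla m_j-\nabla m_i}^2\le\Phi^P_i(m_j)-\Gamma_i(P)\le\Gamma_j(P)-\Gamma_i(P).
\]
Hence $\norm{\nabla a^i-\nabla m_j}^2\le2X_i+2(\Gamma_j(P)-\Gamma_i(P))$. By \eqref{slack},
\begin{align*}
V_j(c^i)&=\zeta_i+\Gamma_j(P)-\Gamma_i(P_*)+\norm{\nabla a^i-\nabla m_j}^2
-2^{j-i}\Bigl(X_i+\ln\frac{\pi_i}{\chi_i}\Bigr)\\
&\le\zeta_i+3\Bigl(j-i+\ln\frac1{\chi_j}\Bigr)+2^{j-i}\Bigl(\frac{\chi_i}{\pi_i}-1\Bigr).
\end{align*}
Here we used $2^{j-i}\ge2$, the fact that $\Gamma_i(P)$ and $\Gamma_i(P_*)$ are at least $i-\tau$, and $\ln y\le y-1$.

We sum these inequalities with the weights $\omega_i$. We have $\sum_{i<j}\omega_i\le\min\{1,W_j\}$. By Jensen's inequality,
\[
\sum_{i<j}\omega_i(j-i)\le\log\sum_i\omega_i\max\{1,2^{j-i}\}\le\log(1+W_j).
\]
Moreover,
\[
W_j\sum_{i<j}(\chi_i-\pi_i)\le W_j\sum_{i\ge j}\pi_i-W_j\chi_j\le1-W_j\chi_j .
\]
Together with \eqref{zeta}, this yields
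\begin{equation}\label{vj}
v_j\le6+3\min\{1,W_j\}\ln\frac1{\chi_j}+3\log(1+W_j)-W_j\chi_j .
\end{equation}

\emph{Step 4: summation over the scales.} Since $1/(4\ln2)<3/8$, inequality \eqref{vj} gives
\[
\chi_je^{v_j/12}\le e^{1/2}\,\chi_j^{1-\min\{1,W_j\}/4}\,(1+W_j)^{3/8}\,e^{-W_j\chi_j/12}.
\]
We have $e^{1/2}2^{3/8}<2.2$. If $W_j\le1$, the right side is at most $2.2(\chi_j+W_j/4)$, by the weighted arithmetic--geometric mean inequality. If $W_j>1$, it is at most
\[
2.2\,W_j^{-3/8}\max_{y\ge0}y^{3/4}e^{-y/12}\le2.2\cdot2.5\,W_j^{-3/8}.
\]
The numbers $W_j$ double from one scale to the next. So $\sum_{W_j\le1}W_j\le2$ and $\sum_{W_j>1}W_j^{-3/8}\le4.4$. Consequently
\begin{equation}\label{moment}
\sum_j\chi_je^{v_j/12}\le2.2\,(1+0.5+11)<30 .
\end{equation}

\emph{Step 5: proof of (b).} Let $\Gamma_j^+$ and $\chi_j^+=e^{\,j-\tau-\Gamma_j^+}$ be the quantities at $P$ for $\A^+$. The minimum defining $\Gamma_j^+$ is attained at $a'+\theta\langle\nu,\cdot\rangle$, where $a'=(1-\theta)a+\theta c$ for some $a\in\A$ and $\theta\in[0,1]$ depending on $j$. By orthogonality, $\Gamma_j^+=\Phi_j^P(a')+\kappa\theta^2$. By (a), $\Phi_j^P(a')\ge0$. By \eqref{opt}, $\Phi_j^P(a')\ge\Gamma_j(P)-V_j(a')\ge\Gamma_j(P)-\theta v_j$.

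If $\theta>1/24$, the first bound gives $\chi_j^+\le e^{\,j-\kappa/576}$. If $\theta\le1/24$, the second gives $\chi_j^+\le\chi_je^{\theta v_j-\kappa\theta^2}$. In this case $\chi_j^+\le\chi_j$ when $v_j\le0$. When $v_j>0$, the exponent is at most $\min\{v_j^2/(4\kappa),\,v_j/24\}$, and $e^y-1\le ye^y$ gives
\[
\chi_j^+-\chi_j\le\chi_j\frac{v_j^2}{4\kappa}e^{v_j/24}\le\frac{80}\kappa\chi_je^{v_j/12}.
\]
Since $\kappa\ge16000\,\ell$, we have $\sum_je^{\,j-\kappa/576}\le2e^{-\kappa/1200}\le1000/\kappa$. With \eqref{moment} we conclude that
\[
\sum_j\chi_j^+\le1+\frac{2400}\kappa+\frac{1000}\kappa\le e^\gamma .\qedhere
\]
\end{proof}

\subsection{How to choose the cuts}

We now apply Lemma \ref{l:step} repeatedly. We also keep all gradients in a small cube, which will control the diameter of the box in Section \ref{s:qp}. Put
\begin{equation}\label{par}
N=\Bigl\lfloor\frac{\ell\kappa}{16000}\Bigr\rfloor\ge1,\qquad p=4N,\qquad
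\beta=4\sqrt{\kappa/p},\qquad\eta=2^{-\ell}\gamma .
\end{equation}

\begin{theorem}\label{t:cuts}
There is a rule that starts with $a_0=0$, reads points $x^1,\dots,x^N\in\R^p$ one at a time, and after reading $x^k$ creates at most one affine function $a_k$, with the following properties. Let $I\ni0$ be the index set of all these functions and $h=\max_{i\in I}a_i$. Then, for every sequence of points:
\begin{enumerate}
\item[(i)] $a_i(x^k)\le h(x^k)-\eta$ whenever $i\in I$ and $i>k$;
\item[(ii)] every convex combination $a$ of the $a_i$ with $a(x^k)\ge h(x^k)-\eta$ for some $k$ satisfies $\norm{\nabla a}\ge\sqrt\ell/2$;
\item[(iii)] $\norm{\nabla a_i}_\infty\le\beta$, hence $\norm{\nabla a_i}\le4\sqrt\kappa$, and $|a_i(0)|\le5N$ for all $i\in I$;
\item[(iv)] $h(z)=0=\min h$ for some $z$ with $\norm z\le\sqrt\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\A_k$ and $h_k$ be the convex hull and the maximum of the functions available after step $k$. We maintain points $P_i=(x^i,t_i)$ with
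\begin{equation}\label{inv}
t_i=h_k(x^i),\qquad\Psi_{\A_k}(P_i)\le e^{2k\gamma}\qquad(i\le k).
\end{equation}
At step $k$ put $\tau=(2k-1)\gamma$. If $\Psi_{\A_{k-1}}(x^k,h_{k-1}(x^k))\le e^\tau$, create nothing and set $t_k=h_{k-1}(x^k)$. Then \eqref{inv} holds.

Otherwise, since $\Psi_{\A_{k-1}}(x^k,t)$ decreases continuously to zero as $t$ grows, there is $t_k>h_{k-1}(x^k)$ with $\Psi_{\A_{k-1}}(P_k)=e^\tau$. Take $c=\bar a+H$ from Lemma \ref{l:step} with $P_*=P_k$.

We have $\norm{\nabla c}^2\le\kappa=N(\beta/2)^2$, so at least $3N$ coordinates of $\nabla c$ have absolute value at most $\beta/2$. Consider the vectors supported on these coordinates, with entries in $[-\beta/2,\beta/2]$, and orthogonal to $x^1,\dots,x^k$ and to the previously chosen directions $\nu_i$. They form a nonempty polytope with at most $2N$ equations. A vertex has at least $N$ entries equal to $\pm\beta/2$, and thus squared norm at least $\kappa$. Scale it down to a vector $\nu_k$ with $\norm{\nu_k}^2=\kappa$, and create
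\[
a_k=\bar a+H+\langle\nu_k,\cdot\rangle .
\]

All earlier gradients lie in the span of the earlier $\nu_i$, so Lemma \ref{l:step} applies to $P_1,\dots,P_k$. We have $a_k(x^k)=t_k$. For $i<k$ we have $\Psi_{\A_{k-1}}(P_i)\le e^{\tau-\gamma}$, and part (a) gives $a_k(x^i)\le t_i-\eta$. Part (b) then gives \eqref{inv}. This also proves (i), and (iii) follows by induction.

Since $N\gamma\le\ell/4$, relation \eqref{inv} at step $N$ implies $\Gamma_\ell(P_k)\ge\ell/2$ for the final hull. For $a$ as in (ii) we obtain $\norm{\nabla a}^2\ge\ell/2-2^\ell\eta=\ell/2-\gamma\ge\ell/4$.

Finally, let $z=-(5/\kappa)\sum_{i\in I\setminus\{0\}}\nu_i$. Then $a_k(z)=\bar a(z)+H-5\le0$ by induction, and $\norm z^2\le25N/\kappa\le\ell$. As $h\ge a_0=0$, this proves (iv).
\end{proof}

\section{How to turn the cuts into a quadratic program}\label{s:qp}

The function $-h$ is not the dual function of a problem in our class. We need a QP whose only undualized constraint is a box of small diameter. Moreover, cuts created later must not change its earlier answers at all, even at very large multipliers. We use the following form of Kashin's theorem.

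\begin{lemma}[\cite{Kas}]\label{l:kas}
There is an absolute constant $c_0\in(0,1]$ such that for every $p$ some matrix $E\in\R^{p\times2p}$ satisfies $EE^T=I_p$ and $\norm{E^Tx}_1\ge c_0\sqrt{2p}\,\norm x$ for all $x\in\R^p$.
\end{lemma}

Keep the parameters \eqref{par}. Let $L\ge2^\ell\kappa^2$, $R_0=16\sqrt\ell/c_0$, $B=2R_0$ and $C=[-B,B]^p$. Set $(\sigma,\rho)=(2/L,0)$ in Case 1 and $(\sigma,\rho)=(0,1/L)$ in Case 2. Consider any family $(a_i)_{i\in I}$ of at most $N+1$ affine functions that contains $a_0=0$ and satisfies Theorem \ref{t:cuts}(iii). For a small $\delta>0$ we associate with it a QP in the variable $u=(w,\xi,\delta\alpha,\delta s^+,\delta s^-)$. The box $U$ is given by
\[
w\in[-2\beta,2\beta]^p,\qquad
\xi\in\frac{\sqrt\ell}{4\sqrt{2p}}\,[-1,1]^{2p},\qquad
\alpha\in[0,2]^I,\qquad s^\pm\in[0,4\beta]^p .
\]
The constraint is $Gu:=-(w+E\xi)=0$. The objective is $F(u)=\frac\sigma2\norm u^2+J(w,\alpha,s^+,s^-)$, where
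\[
J=\frac1{2\delta}\Bigl\|w-\sum_i\alpha_i\nabla a_i-s^++s^-\Bigr\|^2
+\frac1{2\delta}\Bigl(\sum_i\alpha_i-1\Bigr)^2
-\sum_i\alpha_ia_i(0)+B\,\mathbf 1^T(s^++s^-).
\]
The constant term of $F$ does not depend on the family and plays no role. The variables $\alpha$ select a convex combination of cuts. The variables $s^\pm$ clip large multipliers to the cube $C$. The variables $\xi$ keep the residual large at such multipliers.

We have $\norm G=\sqrt2$ and $\lambda_{\min}(Q)=\sigma$, so $L_{\mathrm d}=L$. The point $u=0$ is feasible and $n\le6p$. On $U$ we have $\norm w\le8\sqrt\kappa$ and $\norm\xi\le\sqrt\ell/4$. Below, $o(1)$ denotes a quantity that tends to zero with $\delta$, for fixed $\ell,\kappa,L$, uniformly in the family and in the multiplier. Thus $D_U^2=256\kappa+\ell/4+o(1)$, and $\norm GD_U\le23\sqrt\kappa$ for small $\delta$.

\begin{lemma}\label{l:qp}
For all sufficiently small $\delta$, depending only on $\ell,\kappa,L$, every inner solution at every $\mu\in\R^p$ has the following properties, where $x=[\mu]_C$ and $h=\max_{i\in I}a_i$.
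\begin{enumerate}
\item[(a)] If $\alpha_i>0$, then $a_i(x)>h(x)-\eta$.
\item[(b)] If $\norm\mu\le R_0$, then $\sum_i\alpha_i=1+o(1)$ and $w=\sum_i\alpha_i\nabla a_i+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare the inner solution with the point that has the same $w$ and $\xi$, has $\alpha_0=1$ and all other $\alpha_i=0$, and has $s^\pm$ equal to the positive and negative parts of $w$. At that point both squares in $J$ vanish. The other terms of $F$ are uniformly bounded on $U$. Hence the inner solution satisfies
\begin{equation}\label{res}
w=\sum_i\alpha_i\nabla a_i+s^+-s^-+o(1),\qquad\sum_i\alpha_i=1+o(1).
\end{equation}
Also $\min\{s_t^+,s_t^-\}=0$ for each coordinate $t$, since otherwise both could be reduced. It follows that $\alpha_i<2$ and $s^\pm_t\le3\beta+o(1)<4\beta$. So the upper bounds on these variables are inactive.

Put $y=(w-\sum_i\alpha_i\nabla a_i-s^++s^-)/\delta$ and $\hat h=(\sum_i\alpha_i-1)/\delta$. The optimality conditions in $\alpha$ and $s^\pm$ are
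\begin{align}
a_i(y)&\le\hat h+\sigma\delta^2\alpha_i,&&\text{with equality if }\alpha_i>0,\label{k1}\\
\pm y_t&\le B+\sigma\delta^2s_t^\pm,&&\text{with equality if }s_t^\pm>0.\label{k2}
\end{align}
Let $\mu'=\mu-\rho(w+E\xi)-\sigma w$. In both cases $\norm{\mu'-\mu}\le16\sqrt\kappa/L$. The optimality condition in $w$ says that $\mu'-y$ is an outer normal to $[-2\beta,2\beta]^p$ at $w$.

If $|w_t|<2\beta$, then $y_t=\mu'_t$, and $|y_t|\le B+o(1)$ by \eqref{k2}. If $w_t=2\beta$, then $s_t^+>0$ by \eqref{res}, so $\mu_t'\ge y_t=B+o(1)$. The case $w_t=-2\beta$ is symmetric. Thus $y=[\mu']_C+o(1)$, and
\begin{equation}\label{yx}
\norm{y-x}\le16\sqrt\kappa/L+o(1).
\end{equation}

If $\alpha_i>0$, then \eqref{k1} gives $a_i(y)\ge h(y)-o(1)$. Both $a_i$ and $h$ are $4\sqrt\kappa$-Lipschitz. So \eqref{yx} gives $a_i(x)\ge h(x)-128\kappa/L-o(1)$. Since $128\kappa/L\le128\cdot2^{-\ell}/\kappa<\eta$, this proves (a).

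If $\norm\mu\le R_0$, then $x=\mu$, and \eqref{yx} gives $\norm y_\infty<B$. By \eqref{k2}, $s^\pm=0$. Now (b) follows from \eqref{res}.
\end{proof}

\begin{theorem}\label{t:low}
Let $\ell\ge1$ be an integer, $\kappa\ge16000\,\ell$, $L\ge2^\ell\kappa^2$ and $N=\lfloor\ell\kappa/16000\rfloor$. For every dual method there is a problem in $\mathcal P(L,23\sqrt\kappa,R_0)$, with $4N$ equality constraints and at most $24N$ variables, on which its first $N$ queries satisfy
\[
\norm{Gu(\mu^k)+g}\ge\ell/R_0,\qquad k=1,\dots,N.
\]
\end{theorem}

\begin{proof}
Fix a sufficiently small $\delta$ before the method starts. When the method asks $\mu^k$, give $x^k=[\mu^k]_C$ to the rule of Theorem \ref{t:cuts}. Answer with the dual value and gradient of the QP built from the cuts available at that moment. The hard problem is the QP built from all the cuts.

By Lemma \ref{l:qp}(a) and Theorem \ref{t:cuts}(i), an inner solution of the hard problem at $\mu^k$ has $\alpha_i=0$ for all $i>k$. It is therefore also an inner solution of the QP used at step $k$. So the two problems have the same dual value and gradient at $\mu^k$. Since the method is deterministic, it makes the same queries on the hard problem.

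Suppose first that $\norm{\mu^k}\le R_0$. Lemma \ref{l:qp} and Theorem \ref{t:cuts}(ii), applied with the weights $\alpha_i/\sum_j\alpha_j$, give $\norm w\ge\sqrt\ell/2-o(1)$. Hence
\[
\norm{w+E\xi}\ge\sqrt\ell/4-o(1)\ge c_0\sqrt\ell/16=\ell/R_0 .
\]

For large multipliers we estimate the convex function
\[
f(\mu)=-d_\rho(\mu)=\max_{u\in U}\ \langle\mu,w+E\xi\rangle-F(u)-\tfrac\rho2\norm{w+E\xi}^2 .
\]
Take $\alpha_0=1$, let $\xi$ maximize $\langle E^T\mu,\xi\rangle$ on its box, and set the other variables to zero. Lemma \ref{l:kas} gives $f(\mu)\ge c_0\sqrt\ell\,\norm\mu/4-\ell$. For the point $z$ of Theorem \ref{t:cuts}(iv) and any $u\in U$,
\[
\langle z,w\rangle-J\le\sum_i\alpha_ia_i(z)+\langle z,s^+-s^-\rangle-B\,\mathbf 1^T(s^++s^-)+\frac\delta2\norm z^2\le\frac{\delta\ell}2 .
\]
Thus $f(z)\le\ell/4+\delta\ell/2\le\ell$. For $\norm\mu\ge R_0$ we obtain
\[
f(\mu)-f(z)\ge c_0\sqrt\ell\,\norm\mu/4-2\ell\ge c_0\sqrt\ell\,\norm\mu/8>0 .
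\]
This shows that $R_{\mathrm d}\le R_0$. By convexity and $\norm{\mu-z}\le2\norm\mu$, it also gives $\norm{\nabla f(\mu)}\ge c_0\sqrt\ell/16=\ell/R_0$.
\end{proof}

\section{How to obtain an $\epsilon$-primal solution without averaging}\label{s:up}

Let $f=-d_\rho$. We use inexact proximal steps of geometrically decreasing length, in the spirit of \cite{AZ,Fos,LOZ}. The squares of their errors add up, which is why two logarithmic factors suffice. Assume $K,S\ge1$ and put
\[
\Delta=\frac\epsilon{16R},\qquad\tau_j=\frac{R}{4^j\Delta},\qquad
j_1=\lceil\log(4K)\rceil,\qquad j_0=j_1-\lceil\log(4T)\rceil .
\]
Then $0\le j_0\le\log(2K/T)$ and $L\tau_j\le4^{j_1-j}$. Let $\Delta_j=\Delta/\sqrt{j_0}$ for $j<j_0$ and $\Delta_j=2^{-(j-j_0)/2}\Delta$ for $j\ge j_0$. Thus $\Delta_j\le\Delta$ and $\sum_j\Delta_j^2\le3\Delta^2$.

\begin{center}
\framebox{\parbox{0.9\textwidth}{
\begin{center}\textbf{Algorithm DPM} (decreasing proximal steps)\end{center}
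Given $\lambda^0=0$, for $j=0,\dots,j_1$ let $\phi_j=f+\norm{\cdot-\lambda^j}^2/(2\tau_j)$ and compute $\lambda^{j+1}$ as follows.
\begin{enumerate}
\item If $j<j_0$, set $x^1=\lambda^j$ and $x^{k+1}=\lambda^j-\frac{\tau_j}k\sum_{i=1}^k\nabla f(x^i)$. Take $\lambda^{j+1}=x^{m+1}$ with $m=\lceil64M^2/\Delta_j^2\rceil$.
\item If $j\ge j_0$, take the result of $m=\lceil16\sqrt{1+L\tau_j}\,\Delta/\Delta_j\rceil$ steps of the fast gradient method on $\phi_j$, started at $\lambda^j$.
\end{enumerate}
Return $u(\lambda^{j_1+1})$.
}}
\end{center}

We use the following estimate for the fast gradient method \cite{BT}. If a convex function has an $L'$-Lipschitz gradient and a minimizer within distance $D$ of the starting point, then its gap after $m$ steps is at most $2L'D^2/(m+1)^2$.

\begin{theorem}\label{t:up}
Let $K,S\ge1$. On every problem in $\mathcal P(L,M,R)$, Algorithm \textbf{DPM} returns an $\epsilon$-primal solution after $\mathcal O(T\log^2(2K/T))$ exact inner solves.
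\end{theorem}

\begin{proof}
Let $y^j$ minimize $\phi_j$, and let $b^j=\nabla f(y^j)=(\lambda^j-y^j)/\tau_j$. We prove by induction that
\begin{equation}\label{ind}
\norm{b^j}^2\le\Delta^2+\sum_{i<j}\Delta_i^2\le4\Delta^2,\qquad
\norm{\lambda^{j+1}-y^j}\le\tau_{j+1}\Delta_j .
\end{equation}
Let $\lambda^*$ be a Lagrange multiplier of least norm. Monotonicity of $\nabla f$ gives $\langle b^0,y^0-\lambda^*\rangle\ge0$. As $y^0=-\tau_0b^0$, we get $\norm{b^0}\le R/\tau_0=\Delta$.

Assume the first bound in \eqref{ind} at stage $j$. If $j<j_0$, put $\Sigma_k=\sum_{i\le k}(\nabla f(x^i)-b^j)$. Then $x^{k+1}-y^j=-\tau_j\Sigma_k/k$, and monotonicity gives $\langle\nabla f(x^{k+1})-b^j,\Sigma_k\rangle\le0$. Hence $\norm{\Sigma_m}^2\le4M^2m$, and
\[
\norm{\lambda^{j+1}-y^j}\le2M\tau_j/\sqrt m\le\tau_j\Delta_j/4=\tau_{j+1}\Delta_j .
\]
If $j\ge j_0$, then $\norm{\lambda^j-y^j}\le2\Delta\tau_j$, and the final gap of $\phi_j$ is at most $\tau_j\Delta_j^2/32$. Since $\phi_j$ is $1/\tau_j$-strongly convex, the same distance bound follows.

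Now write $\lambda^{j+1}=y^j+\tau_{j+1}v$ with $\norm v\le\Delta_j$. Then $y^{j+1}-y^j=\tau_{j+1}(v-b^{j+1})$, and monotonicity gives
\begin{align*}
\norm{b^{j+1}}^2-\norm{b^j}^2+\norm{b^{j+1}-b^j}^2&=2\langle b^{j+1}-b^j,b^{j+1}\rangle\\
&\le2\langle b^{j+1}-b^j,v\rangle\le\norm{b^{j+1}-b^j}^2+\Delta_j^2 .
\end{align*}
This completes the induction.

Let $\lambda=\lambda^{j_1+1}$. From \eqref{ind} and $L\tau_{j_1}\le1$ we get $\norm{\nabla f(\lambda)}\le3\Delta$ and $\norm\lambda\le\frac94\Delta\sum_j\tau_j\le3R$. By \eqref{dual}, $|F(u(\lambda))-F^*|\le9R\Delta\le\epsilon$. So $u(\lambda)$ is an $\epsilon$-primal solution.

Stages with $j<j_0$ occur only if $T=S$, and each costs $\mathcal O(Sj_0)$ queries. A stage with $j\ge j_0$ costs $\mathcal O(2^{j_1-j_0}2^{-(j-j_0)/2})$ queries, and $2^{j_1-j_0}\le8T$. The total is $\mathcal O(Tj_0^2+T)$.
\end{proof}

\section{Outer complexity of the last primal iterate}\label{s:tot}

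We can now state the main result.

\begin{theorem}\label{t:main}
There is an absolute constant $S_0$ such that, for all $L,M,R,\epsilon>0$ with $K\ge1$ and $S\ge S_0$, deterministic dual methods on $\mathcal P(L,M,R)$ satisfy
\[
\Nl=\Theta\Bigl(T\log^2\frac{2K}T\Bigr)\qquad\text{and}\qquad\Na=\mathcal O(T),
\]
in each of Cases 1 and 2.
\end{theorem}

\begin{proof}
Theorem \ref{t:up} gives the upper bound on $\Nl$. It also gives $\Na=\mathcal O(T)$ if $K\le S$. If $K>S$, we use Lemma \ref{l:av}.

For the lower bound let $c_1=c_0^2/(32\cdot23)^2$, $S_0=16000/c_1$ and $S'=\min\{S,K/3\}$. If $S'<S_0$, then $K<3S_0$, and $\Nl\ge1$ is enough. Otherwise decrease $M$, which only shrinks the class, until $(MR/\epsilon)^2=S'$. Put
\[
\ell=\Bigl\lfloor\frac23\log\frac K{S'}\Bigr\rfloor\ge1,\qquad\kappa=c_1S'\ell\ge16000\,\ell .
\]

Replacing $(F,G,g,\rho)$ by $(aF,bG,bg,a\rho/b^2)$, with $a,b>0$, gives an equivalent task with parameters $(b^2L/a,\,bM,\,aR/b,\,a\epsilon)$. It does not change $K$ or $S'$. So we may assume that $R=R_0=16\sqrt\ell/c_0$ and $\epsilon=\ell/2$. Then
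\[
M^2=\frac{c_0^2S'\ell}{32^2}=23^2\kappa,\qquad
L=\frac{c_0^2K^2}{512}\ge c_1^2S'^2\,8^\ell\ge2^\ell\kappa^2 .
\]
By Theorem \ref{t:low}, for every method there is a problem on which the first $\lfloor c_1S'\ell^2/16000\rfloor$ inner solutions all have residual at least $2\epsilon/R$. Finally, $S'\ge T/3$ and $K/S'\ge\max\{3,K/T\}$, so $\ell\ge\frac16\log(2K/T)$.
\end{proof}

In conclusion, the last iterate attains the order $T$ exactly when $K=\mathcal O(S)$. In Case 1, with $L=L_{\mathrm d}$ and $M=\norm GD_U$,
\[
\frac KS=\frac{\epsilon^{3/2}}{\norm G\,D_U^2\,R\,\sqrt{\lambda_{\min}(Q)}} .
\]
If $\lambda_{\min}(Q)\to0$ with the other parameters fixed, the cost of the average stays bounded, while the optimal cost of the last iterate grows as $\log^2(1/\lambda_{\min}(Q))$. In Case 2 the same happens as $\rho\to0$. There is no separation for the large penalty $\rho$ of order $R^2/\epsilon$ recommended in \cite{NP}, because then $K=\mathcal O(1)$.

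The lower bound also holds when the inner solver is only required to reach an accuracy $\epsilon_{\mathrm{in}}$, since exact answers are then admissible. It does not cover randomized methods, or methods that inspect the primal data or modify the inner problem. We have not tried to optimize the constants.

\subsection{What does the bound say about nonsmooth convex functions?}

Let $f$ be convex and $M$-Lipschitz, with a minimizer of norm at most $R$. A point $x$ is \emph{$(\varrho,\varepsilon)$-stationary} in the sense of Goldstein (see \cite{KS}) if some convex combination of subgradients, taken within distance $\varrho$ of $x$, has norm at most $\varepsilon$.

\begin{corollary}
Assume $(M/\varepsilon)^2\ge S_0$ and $R/\varrho\ge(M/\varepsilon)^4$. In unrestricted dimension, the optimal number of value and subgradient queries with which a deterministic method finds a $(\varrho,\varepsilon)$-stationary point of every such function is
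\[
\Theta\Bigl(\frac{M^2}{\varepsilon^2}\log^2\frac R\varrho\Bigr).
\]
\end{corollary}

\begin{proof}
For the upper bound run only the stages $j<j_0$ of \textbf{DPM}, with $\Delta=\varepsilon/2$, with $j_0=\lceil\frac12\log(R/\varrho)\rceil$, and with subgradients in place of gradients. For these stages the proof of \eqref{ind} used only monotonicity and the bound $M$. So $\lambda^{j_0}$ is within $4^{-j_0}R\le\varrho$ of $y^{j_0-1}$, which has a subgradient of norm at most $\varepsilon$. The cost is $\mathcal O(j_0^2M^2/\varepsilon^2)$.

For the lower bound put $S=(M/\varepsilon)^2$, $\ell=\lfloor\frac1{12}\log(R/\varrho)\rfloor\ge1$ and $\kappa=S\ell/144\ge16000\,\ell$. By scaling we may assume that $R=\sqrt\ell$ and $\varepsilon=\sqrt\ell/3$, so that $M=4\sqrt\kappa$. Since $R/\varrho\ge S^{3/2}8^\ell\ge\sqrt\ell\,\kappa^{3/2}2^\ell$, we have $2M\varrho\le\eta$.

Apply Theorem \ref{t:cuts}, counting the output as one more query. Answer each query with the maximum of the available cuts and the gradient of an active one. By (i), these answers are valid for $h$. By (iii) and (iv), $h$ belongs to the class. A cut that is active within distance $\varrho$ of $x^k$ satisfies $a_i(x^k)\ge h(x^k)-2M\varrho$. Hence, by (ii), none of the first $\lfloor\ell\kappa/16000\rfloor$ points is $(\varrho,\varepsilon)$-stationary.
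\end{proof}

\end{document}
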